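# Exact Learning Complexity of Dynamic Residuals and the Limits of Variance Reduction and Energy Conservation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A dynamic nonlinear system splits into a static nonlinearity and a dynamic residual. Bulusu and Sillanpää argue that the residual is easier to learn because its variance is smaller, and they trace this to energy conservation. We quantify what each property can contribute when the memory $m$ is long and the input is white and Gaussian.

For residuals with variance at most $V$ and Lipschitz constant $L$, reaching mean-square error $\lambda<\min\{V,L^2\}$ takes $(c_*+o(1))m^k/k!$ nats of information, where $k=\lfloor L^2/\lambda\rfloor$ and $c_*$ is explicit. The exponent does not depend on $V$, and neither does $c_*$ once $V\ge2\lambda$. This gives the exact leading term of the metric entropy of Lipschitz functions in Gaussian space, where the exponent was known only up to a constant factor. We also find the exact asymptotic risk for superpolynomial information budgets.

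Energy conservation does help, but only to a limited extent. For residuals with incremental energy gain $L$ and small $\lambda$, the exponent lies between $L^2/(48\lambda)-2$ and $0.999L^2/\lambda$. The strict improvement comes from a dimension-free rigidity inequality for nonexpansive maps.

**Index Terms**—Dynamic nonlinear systems, incremental passivity, learning complexity, metric entropy, residual learning, Volterra series.

## I. Introduction

Nonlinear systems with memory are expensive to model. Volterra and Wiener series represent a wide class of them [2], [3], but a model of order $k$ with memory $m$ has about $m^k/k!$ coefficients. One remedy is to fit a static nonlinearity first and to train a flexible learner on what remains.

Bulusu and Sillanpää [1] propose a theory of this remedy. From an energy argument they infer that the residual has smaller variance than the total distortion. They then conclude that it has a smaller mean-squared Lipschitz constant, and is therefore generally cheaper to learn [1, Sec. V]. That constant has two meanings in their paper. Its formal definition reduces to a ratio of variances, while the accompanying text describes it as the expected squared gradient. We keep the two quantities separate.

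The closest quantitative result is due to Bizeul and Klartag [4]. Using random multilinear polynomials, they show that the $L^2$ entropy of 1-Lipschitz functions on $m$-dimensional Gaussian space, at a small radius $\varepsilon$, is $m^{\Theta(1/\varepsilon^2)}$. The constants in their upper and lower exponents do not match. Liu [5] obtains minimax rates for Lipschitz operators from a Gaussian tensor map that is made globally Lipschitz at the cost of a constant factor. Exponents of order $1/\varepsilon^2$ also appear for random-feature models [6], and polynomial thresholds are known for kernel regression [7]. The entropy of fading-memory systems under worst-case inputs is studied in [8]. These results do not determine the exact exponent or the effect of an energy constraint. We therefore ask:

> *How much learning complexity can small variance, or energy conservation, actually save?*

Our contributions are the following.

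- **Exact Complexity Law.** **Theorem IV.1** gives the exponent and the leading constant. Variance has no leading-order effect until it is within a factor $1+1/k$ of the error tolerance.
- **Range of the Mean-Squared Metric.** **Theorem IV.2** shows that the expected squared gradient and the ordinary Lipschitz constant give the same asymptotic risk for subexponential budgets. They differ for exponential budgets.
- **Rigidity from Energy Conservation.** **Theorem V.1** shows that a bound on incremental energy gain improves the Poincaré tail bound at every nonlinear order, uniformly in the memory.
- **Limit of the Energy Argument.** **Theorem V.2** constructs causal, time-invariant, incrementally passive systems that retain a fixed fraction of the exponent.

**Section II** defines the model, and **Section III** constructs the hard residuals. **Section IV** treats variance, and **Section V** treats energy conservation. The appendices contain the standard tools and two general-purpose theorems.

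## II. Decomposition and Learning Framework

### A. Static Part and Dynamic Residual

The input samples $X_t$ are independent standard Gaussians. The output $Y_t$ is a fixed function of the window $W_t=(X_t,\dots,X_{t-m+1})$. Write
$$Y_t=G(X_t)+h(W_t),\qquad G(X_t)=\mathbb E[Y_t\mid X_t].$$

Let $\gamma_m$ be the law of $W_t$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for $L^2$ norms. Logarithms are natural. Asymptotic statements refer to $m\to\infty$.

Let $h=\sum_jh_j$ be the Hermite expansion by total degree, and put $a_j=\|h_j\|^2$. The space containing $h_j$ is the $j$th *chaos*, which has dimension $\binom{m+j-1}{j}$. Since $h$ has mean zero,
$$\operatorname{Var}(h)=\sum_{j\ge1}a_j,\qquad \mathbb E|\nabla h|^2=\sum_{j\ge1}ja_j. \tag{1}$$

**Definition 1 (Residual Classes).** Each class below consists of functions with $\mathbb E[h(W_t)\mid X_t]=0$ and $\|h\|^2\le V$.

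- $\mathcal H_{\rm ms}(V,L)$: the weak gradient satisfies $\mathbb E|\nabla h|^2\le L^2$.
- $\mathcal H_{\rm lip}(V,L)$: the function $h$ is $L$-Lipschitz on $\mathbb R^m$.
- $\mathcal H_{\rm inc}(V,L)$: we have $h(0)=0$, and all finitely supported inputs $x,x'$, with windows $w_t,w'_t$, satisfy
$$\sum_t|h(w_t)-h(w'_t)|^2\le L^2\sum_t|x_t-x'_t|^2. \tag{2}$$

Clearly $\mathcal H_{\rm inc}\subset\mathcal H_{\rm lip}\subset\mathcal H_{\rm ms}$.

Condition (2) is a strong form of energy conservation. If $G(0)=0$ and $\operatorname{Lip}(G)+L\le1$, the whole system is *incrementally passive*: it increases neither the energy of a signal nor that of a difference of two signals.

### B. Learning Systems

The next definition makes the general learning system of [1] quantitative.

**Definition 2 (Information Budget).** A learner is a randomized map from $h\in\mathcal H$ to an estimate $\hat h\in L^2(\gamma_m)$. It has budget $n$ if the mutual information satisfies $I(h;\hat h)\le n$ under every prior on $\mathcal H$. Define
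$$R(n)=\inf_{\text{budget }n}\ \sup_{h\in\mathcal H}\mathbb E\|h-\hat h\|^2,\qquad C(\lambda)=\inf\{n:R(n)\le\lambda\}.$$

The static part $G$ is given to the learner for free. Any architecture with $P$ parameters of $B$ bits each has budget $PB\log2$, however it is trained.

A codebook with at most $e^n$ elements has budget $n$. All our upper bounds on $R$ and $C$ use deterministic codebooks. Our estimates of $C(\lambda)$ therefore also hold for the metric entropy, that is, the logarithm of the covering number at radius $\sqrt\lambda$.

## III. Statistical Foundations: Random Volterra Kernels

### A. Spectrum and Information Content

Let $g$ be a tensor of order $p\ge1$ on $\mathbb R^q$, $q\ge3$, with independent standard Gaussian entries. On the unit sphere $S^{q-1}$, with its uniform probability measure, put
$$f_p(x)=\langle g,x^{\otimes p}\rangle.$$
The covariance of this field is $\langle x,y\rangle^p$, and
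$$\mathbb E\,(f_p(x)-f_p(y))^2=|x^{\otimes p}-y^{\otimes p}|^2=2(1-\langle x,y\rangle^p)\le p|x-y|^2. \tag{3}$$

The spherical harmonics of degree $j$ have Laplace eigenvalue $j(j+q-2)$. Their dimension $D_j$ satisfies $D_j\ge\binom{j+q-2}{j}$, and $D_j\sim q^j/j!$ for fixed $j$ [9]. By rotation invariance, the coefficients of $f_p$ in an orthonormal basis of harmonics are independent. Those of degree $j$ have a common variance $\mu_j/D_j$, where $\sum_j\mu_j=1$.

**Lemma III.1 (Spectral Concentration).** Put $\ell_j=j(j+q-2)/(q-1)$. Then
$$\sum_j\mu_j(\ell_j-p)^2=\frac{2p(p-1)}{q-1}. \tag{4}$$

*Proof of Lemma III.1.* The covariance expands as $t^p=\sum_j\mu_jP_j(t)$, where $P_j$ is the zonal harmonic with $P_j(1)=1$. The spherical Laplacian satisfies
$$\Delta t^p=p(p-1)t^{p-2}-p(p+q-2)t^p.$$
Evaluating $\Delta t^p$ and $\Delta^2t^p$ at $t=1$ gives
$$\sum_j\mu_j\ell_j=p,\qquad \sum_j\mu_j\ell_j^2=\frac{p\,(p(q+1)-2)}{q-1}.$$
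Subtracting $p^2$ from the second sum proves (4). ∎

In particular, $\mu_p\to1$ for fixed $p$ as $q\to\infty$. Also $\mu_0\le2/(q-1)$ for every $p$.

We will use the mixtures
$$f=\sqrt\alpha\,f_p+\sqrt{1-\alpha}\,f_{p+1},\qquad \bar p=p+1-\alpha,\qquad 0\le\alpha\le1, \tag{5}$$
with independent summands. Their weights $\mu_j$ are the corresponding convex combinations. Each harmonic coefficient of $f$ has variance at most $2/(q-1)$, so
$$\mathbb E\Big(\int f\Big)^2\le\frac2{q-1},\qquad \mathbb E(\|f\|-1)^2\le\operatorname{Var}\|f\|^2\le\frac4{q-1}. \tag{6}$$

The next lemma follows the classical method of placing a Gaussian prior almost inside the target class [10].

**Lemma III.2 (Information Bound).** Let $\xi=\sum_j\xi_j$ be a finite sum of independent centered isotropic Gaussian vectors in mutually orthogonal subspaces of $L^2(\gamma_m)$. Let the subspaces have dimensions $D_j$, and let $\mathbb E\|\xi_j\|^2=\mu_j$. If $\mathbb E\operatorname{dist}(\sqrt v\,\xi,\mathcal H)^2<v\varepsilon^2$, then
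$$\sqrt{R(n)/v}\ \ge\ \Big(\sum_j\mu_je^{-2n/D_j}\Big)^{1/2}-\varepsilon.$$

*Proof of Lemma III.2.* Using a countable dense subset of $\mathcal H$, choose a measurable $h=h(\xi)\in\mathcal H$ with $\mathbb E\|h-\sqrt v\,\xi\|^2\le v\varepsilon^2$. For a learner with budget $n$, data processing gives $I(\xi_j;\hat h)\le n$ for each $j$. Apply Shannon's bound (T4) of Appendix A in each subspace and sum:
$$\mathbb E\|\sqrt v\,\xi-\hat h\|^2\ge v\sum_j\mu_je^{-2n/D_j}.$$
The triangle inequality finishes the proof. ∎

### B. Lipschitz Approximation Without a Constant Loss

Any constant factor lost in the Lipschitz bound would reappear in the exponent of $m$. The following lemma loses none.

Take $q=m-1$, and let $x\in\mathbb R^q$ hold the past samples of the window. The formula
$$(Uf)(x)=\frac{|x|}{\sqrt q}\,f\Big(\frac x{|x|}\Big),\qquad (Uf)(0)=0,$$
defines a linear isometry from $L^2(S^{q-1})$ into $L^2(\gamma_m)$.

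**Lemma III.3 (Lipschitz Approximation).** For the fields (5), uniformly in $p$ and $\alpha$,
$$\mathbb E\operatorname{dist}\big(Uf,\mathcal H_{\rm lip}(1,\sqrt{\bar p})\big)^2\to0.$$

*Proof of Lemma III.3.* Fix $\delta\in(0,1/2]$. By (3), Theorem B.1 applies on the sphere with $M=q$, $N=1$ and $s=\sqrt{\bar p}$. It approximates $f$, with mean-square error $O(\delta^2)$, by functions $\Phi$ with $|\Phi|\le1/\delta$ and Lipschitz constant
$$\Lambda=(1+\delta)^2\sqrt{\bar p}\,(q^{1/3}+1)^{3/2}.$$

For nonzero $x,y$,
$$|x-y|^2=(|x|-|y|)^2+|x||y|\,\Big|\frac x{|x|}-\frac y{|y|}\Big|^2. \tag{7}$$
Put $\Phi^\circ=\Phi-\int\Phi$. By (7), the Lipschitz constant of $U\Phi^\circ$ is at most $(\Lambda+2/\delta)/\sqrt q$. For large $q$, this is at most $(1+3\delta)\sqrt{\bar p}$.

The function $U\Phi^\circ$ has mean zero and does not involve the current sample. Hence
$$u=\frac{U\Phi^\circ}{\max\{1+3\delta,\|\Phi^\circ\|\}}\in\mathcal H_{\rm lip}(1,\sqrt{\bar p}).$$
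Moreover,
$$\|u-Uf\|\le2\|\Phi-f\|+2\Big|\int f\Big|+\big|\|f\|-1\big|+3\delta.$$
By (6), the root-mean-square distance is $O(\delta+q^{-1/2})$. Let $q\to\infty$ and then $\delta\to0$. ∎

## IV. Exact Learning Complexity and the Role of Variance

### A. Fixed Error Tolerance

If $\lambda\ge\min\{V,L^2\}$, the estimate $\hat h=0$ suffices by (1). The next theorem covers every other fixed tolerance.

**Theorem IV.1 (Exact Complexity Law).** Fix $0<\lambda<\min\{V,L^2\}$. Put
$$k=\lfloor L^2/\lambda\rfloor,\qquad v=\min\{V,L^2/k\}.$$
For both $\mathcal H_{\rm ms}(V,L)$ and $\mathcal H_{\rm lip}(V,L)$,
$$\boxed{C(\lambda)=(c_*+o(1))\frac{m^k}{k!},\qquad c_*=\frac12\log\frac{(k+1)v-L^2}{\lambda+kv-L^2}.} \tag{8}$$

*Proof of Theorem IV.1.* Put $a=(k+1)v-L^2$ and $b=L^2-kv$. Since $v\ge\lambda>L^2/(k+1)$, we have $a>0$ and $0\le b<\lambda$. Also
$$a+b=v,\qquad ka+(k+1)b=L^2,\qquad ae^{-2c_*}+b=\lambda.$$

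**Part 1: Lower bound for $\mathcal H_{\rm lip}$.** In (5), take $p=k$ and $\alpha=a/v$. Then $v\bar p=L^2$, so
$$\sqrt v\,\mathcal H_{\rm lip}(1,\sqrt{\bar p})\subset\mathcal H_{\rm lip}(V,L).$$
Lemma III.1 gives $\mu_k\to a/v$ and $\mu_{k+1}\to b/v$.

Let $n=cm^k/k!$. Then $n/D_k\to c$ and $n/D_{k+1}\to0$. Lemmas III.2 and III.3 yield
$$\liminf R(n)\ge ae^{-2c}+b.$$
The right side exceeds $\lambda$ whenever $c<c_*$.

**Part 2: Upper bound for $\mathcal H_{\rm ms}$.** Fix $c>c_*$. For $h$ in the class, put $a'=a_k$ and $b'=\sum_{j>k}a_j$. By (1),
$$a'+b'\le v,\qquad ka'+(k+1)b'\le L^2.$$
The resulting polygon has vertices $(0,0)$, $(v,0)$, $(a,b)$ and $(0,L^2/(k+1))$. Therefore
$$a'e^{-2c}+b'\le\max\Big\{ae^{-2c}+b,\ \frac{L^2}{k+1}\Big\}=\lambda-2\eta$$
for some $\eta>0$ that depends on neither $h$ nor $m$.

Encode the orders below $k$ with squared error $\eta$. This takes $O(m^{k-1})$ nats.

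Next, round $a'$ up to a positive multiple $a''$ of $\eta$, which leaves $O(1)$ possibilities. Encode $h_k$, which lies in a ball of radius $\sqrt{a''}$, to within $e^{-c}\sqrt{a''}$. By Rogers' theorem (T5), this takes $c\binom{m+k-1}{k}+O(\log m)$ nats.

Discard the higher orders. The total squared error is at most $\eta+(a'+\eta)e^{-2c}+b'\le\lambda$. ∎

*Remark (Variance).* For every $V\ge L^2/k$, the constant is $c_*=\frac12\log(L^2/(k\lambda))$. Since $L^2/k<(1+1/k)\lambda$, reducing the variance has no leading-order effect until predicting zero is nearly good enough. For example, take $L=1$ and $\lambda=0.3$.

| Variance bound | Leading term of $C(\lambda)$ |
|---|---|
| any $V\ge1/3$ | $(m^3/12)\log(10/9)$ |
| $V=0.31$ | $(m^3/12)\log(24/23)$ |
| $V\le0.3$ | $0$ |

Thus the gradient reading of the metric in [1] controls the exponent, and the variance reading does not.

*Remark (Metric Entropy).* Part 2 applies to all mean-zero 1-Lipschitz functions. For fixed $\varepsilon\in(0,1)$, their entropy in $L^2(\gamma_m)$ at radius $\varepsilon$ is therefore
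$$\frac{m^k}{2\,k!}\Big(\log\frac1{k\varepsilon^2}+o(1)\Big),\qquad k=\lfloor\varepsilon^{-2}\rfloor.$$
This sharpens the estimate $m^{\Theta(1/\varepsilon^2)}$ of [4]. The coefficient vanishes only when $\varepsilon^{-2}$ is an integer.

**Corollary IV.1.1 (Record Length).** Under the same setup, suppose that $L^2/\lambda>2$ is not an integer. A learner observes the input and
$$Z_t=h(W_t)+\sigma\zeta_t,\qquad 1\le t\le T,$$
where $\sigma>0$ is fixed and the $\zeta_t$ are independent standard Gaussians, independent of the input. The least $T$ that achieves risk $\lambda$ on $\mathcal H_{\rm lip}(V,L)$ is $\Theta(m^k)$.

*Proof of Corollary IV.1.1.* The Gaussian channel bound gives such a learner the budget $\frac T2\log(1+V/\sigma^2)$. The lower bound follows from (8).

For the upper bound we use the cross-correlation estimator [2]. Let $H_\beta$ be the orthonormal Hermite products, and put
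$$K(w,w')=\sum_{\deg H_\beta\le k}H_\beta(w)H_\beta(w'),\qquad \hat h=\frac1T\sum_tZ_tK(W_t,\cdot).$$
The squared bias is at most $L^2/(k+1)<\lambda$.

Terms at least $m$ steps apart are independent, and $\mathbb EZ_t^4=O(1)$ by Gaussian concentration. By the Cauchy–Schwarz inequality, the variance is at most a constant times
$$T^{-2}\sum_{|s-t|<m}\|K(W_s,W_t)\|.$$
Each diagonal term is $O(m^k)$.

For $s\ne t$, expand $\mathbb EK(W_s,W_t)^2$ into the uniformly bounded terms
$$\mathbb E\big[H_\beta(W_s)H_\beta(W_t)H_{\beta'}(W_s)H_{\beta'}(W_t)\big].$$
Such a term vanishes if some input sample occurs in exactly one factor. List the lags in the support of $\beta$, followed by those in the support of $\beta'$. In a nonzero term, each of these at most $2k$ entries differs from another entry by $0$ or $\pm(s-t)$. At most $k$ lags are therefore free, and $\|K(W_s,W_t)\|=O(m^{k/2})$.

Since $k\ge2$, the variance is $O((m^k+m^{1+k/2})/T)=O(m^k/T)$. ∎

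### B. Large Budgets and the Range of the Mean-Squared Metric

Let $\mathcal N(j)=\binom{m+j}{j}$ count the Volterra coefficients of order at most $j$.

**Theorem IV.2 (Exact Risk for Large Budgets).** Suppose that $\log n/\log m\to\infty$ and $\log n=o(m^2)$. Let $k$ be the least integer with $\mathcal N(k)>n$. Then, uniformly in $V,L>0$,
$$\boxed{R_{\rm ms}(n)\sim\min\Big\{V,\frac{L^2}k\Big\},\qquad R_{\rm lip}(n)\sim\min\Big\{V,\frac{L^2}{k(1+k/m)}\Big\}.}$$

*Proof of Theorem IV.2.* The bounds $(1+j/m)^m\le\mathcal N(j)\le(m+1)^j$ give $k\to\infty$ and $\log k=o(m)$. Fix a small $\delta>0$, and put $k_\pm=\lceil(1\pm\delta)k\rceil$. We first show that
$$\frac{\mathcal N(k_+)}n\ \text{ and }\ \frac n{\mathcal N(k_-)}\ \text{ eventually exceed every fixed power of }mk. \tag{9}$$

Since $\mathcal N(j)/\mathcal N(j-1)=1+m/j$, the logarithm of each ratio is at least $(\delta k-2)\log(1+m/(2k))$. For $k\le\sqrt m$, this is at least a constant times $k\log m$. For $k>\sqrt m$, it is at least a constant times $\min\{k,m\}$. In both cases it dominates $\log(mk)$, which proves (9).

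**Part 1: Upper bounds.** The zero estimate has risk at most $V$. Put $\eta=1/(mk)$.

For $\mathcal H_{\rm ms}$, truncation at order $k_-$ has squared error at most $L^2/k_-$. An $\eta L$-net of the retained ball costs at most $\mathcal N(k_-)\log(3/\eta)$ nats. By (9), this is at most $n$.

For $\mathcal H_{\rm lip}$, use polar coordinates $w=r\theta$. At fixed $r$, the spherical gradient of $h$ is at most $Lr$. Since $\mathbb Er^2=m$, discarding the harmonics of degree above $k_-$ has squared error at most
$$\frac{L^2m}{k_-(k_-+m-2)}.$$

Now round $r$ down to a multiple of $\eta$, and cap it at $m/\eta$. Because $(r-m/\eta)_+\le\eta r^2/(4m)$, this changes $h$ by at most $2\eta L$ in $L^2$. After rounding and harmonic truncation, the function lies in a fixed space of dimension at most $(m/\eta^2+1)\mathcal N(k_-)$. By (9), an $\eta L$-net of the ball of radius $2L$ in this space fits in the budget. The errors of order $\eta L$ are negligible.

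**Part 2: Lower bounds.** For $\mathcal H_{\rm lip}$, use $f_p$ with
$$p=\Big\lceil\frac{\ell_{k_+}}{1-\delta}\Big\rceil=(1+O(\delta))\,k\Big(1+\frac km\Big),\qquad v=\min\{V,L^2/p\}.$$
By (4) and Chebyshev's inequality, $\sum_{j<k_+}\mu_j\le2/(\delta^2(q-1))\to0$. For $j\ge k_+$ we have $D_j\ge\mathcal N(k_+)/(m+k_+)^3$, so $n/D_j\to0$ uniformly by (9). Lemmas III.2 and III.3 give $R(n)\ge(1-o(1))v$.

For $\mathcal H_{\rm ms}$, let $\xi$ be an isotropic Gaussian vector of total variance one in the $k_+$th chaos of the past $m-1$ samples. By (9), the ratio of $n$ to the dimension of this chaos tends to zero. With $v=\min\{V,L^2/k_+\}$, the function $\sqrt v\,\xi/\|\xi\|$ belongs to the class, and $\mathbb E(\|\xi\|-1)^2\to0$. Lemma III.2 again gives $R(n)\ge(1-o(1))v$.

Letting $\delta\to0$ completes the proof. ∎

*Remark.* The factor $1+k/m$ tends to one exactly when $\log n=o(m)$.

## V. Energy Conservation and Its Bounds on Complexity

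### A. A Strict Improvement at Every Nonlinear Order

By (1), every $h\in\mathcal H_{\rm ms}$ satisfies $\sum_{j\ge k}a_j\le L^2/k$. Theorem IV.1 shows that no smaller constant works for Lipschitz residuals when $V\ge L^2/k$. For $k=1$, a pure delay attains the bound even under (2). At every higher order, condition (2) forces a gap.

**Theorem V.1 (Tail Bound Under Energy Conservation).** If $h$ satisfies (2), then for every memory $m$ and every $k\ge2$,
$$\boxed{\sum_{j\ge k}a_j\le0.999\,\frac{L^2}k.}$$

*Proof of Theorem V.1.* Scale so that $L=1$.

**Part 1: Periodic inputs.** Define $F:\mathbb R^m\to\mathbb R^m$ by $F_t(x)=h(x_t,\dots,x_{t-m+1})$, with indices modulo $m$. Applying (2) to $P$ periods of $x$ and of $x'$ gives
$$(P-1)|F(x)-F(x')|^2\le P|x-x'|^2.$$
Hence $F$ is 1-Lipschitz. Each coordinate of $F$ has Hermite weights $a_j$, so the order $j-1$ part of the Jacobian $\nabla F$ has squared norm $m\,ja_j$.

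**Part 2: Random restriction.** Put $\rho=1-1/(20(k-1))$. For each $y$, apply Theorem C.1 to the 1-Lipschitz map
$$z\mapsto(1-\rho)^{-1/2}F\big(\sqrt\rho\,y+\sqrt{1-\rho}\,z\big),$$
and average over a standard Gaussian $y$.

Let $B_j$ be binomial with $j-1$ trials and success probability $1-\rho$. By the Hermite addition formula, an element of chaos $j-1$ has the fraction $\mathbb P(B_j=l)$ of its squared norm at degree $l$ in $z$. Different chaoses remain orthogonal. Hence
$$\sum_jja_j\omega_j\le1,\qquad \omega_j=\mathbb P(B_j=0)+\tfrac{19}{18}\mathbb P(B_j=1).$$
Combining this with $\sum_jja_j\le1$ gives
$$\sum_jja_j\big(\tfrac14+\tfrac34\omega_j\big)\le1. \tag{10}$$

**Part 3: The weights.** Let $j\ge k$. Put $u=(j-k)/(k-1)$ and $\tau=\mathbb EB_j=(1+u)/20$. Since $\mathbb P(B_j\ge2)\le\tau^2/2$ and $\mathbb P(B_j=1)\ge\tau-\tau^2$,
$$\omega_j\ge1+\frac\tau{18}-\frac{5\tau^2}9=1+\frac{1-u^2}{720}.$$

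Also $j/k\ge1+u/2$ and $\omega_j\ge0$. The coefficient of $a_j$ in (10) is therefore at least
$$k\Big(1+\frac u2\Big)\max\Big\{\frac14,\ 1+\frac{1-u^2}{960}\Big\}\ge\frac{961}{960}\,k.$$
For the last step, use the second entry of the maximum when $u\le7$ and the first when $u>7$. Since $960/961<0.999$, the theorem follows. ∎

### B. Passive Systems That Remain Hard to Learn

The residuals of Lemma III.3 need not satisfy (2), because one input sample affects many output samples. We now control a whole block of outputs at once, and then restore causality and time invariance.

**Theorem V.2 (Complexity Under Energy Conservation).** Fix $V>\lambda$ and $L^2\ge336\lambda$. Let $p$ be the largest odd integer not exceeding $L^2/(48\lambda)$. There are constants $c_1,c_2>0$ such that, for $\mathcal H_{\rm inc}(V,L)$ and all large $m$,
$$\boxed{c_1m^p\le C(\lambda)\le c_2\,m^{\lfloor0.999L^2/\lambda\rfloor}.}$$

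*Proof of Theorem V.2.* Put $k'=\lfloor0.999L^2/\lambda\rfloor$. By Theorem V.1, the orders above $k'$ carry squared norm at most $0.999L^2/(k'+1)<\lambda$. A net of fixed accuracy for the remaining orders gives the upper bound.

For the lower bound, note that $p\ge7$. Put $q=\lfloor m/3\rfloor$, and fix a small $\delta>0$.

**Part 1: A block of outputs.** For $x\in\mathbb R^{2q}$ and $1\le i\le q$, put
$$x^{(i)}=(x_i,\dots,x_{i+q-1}),\qquad u_i=x^{(i)}/|x^{(i)}|,\qquad \Psi_i(x)=f_p(u_i).$$
All coordinates use the same field $f_p$.

Let $A$ be the compact set on which
$$|x|^2\le3q,\qquad |x^{(i)}|^2\ge(1-\delta)q,\qquad |\langle u_i,u_j\rangle|\le q^{-2/5}\quad(i\ne j).$$
For $i\ne j$, the product $\langle x^{(i)},x^{(j)}\rangle$ is a centered quadratic polynomial of variance $q$. By (T6), it exceeds $q^{3/5}/2$ in absolute value with probability smaller than any power of $1/q$. The same argument controls the norms. A union bound gives $\gamma_{2q}(A)\to1$.

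**Part 2: Increments.** Let $x,x'\in A$ have normalized windows $u_i,u_i'$. By (7),
$$|u_i-u_i'|\le\frac{|x-x'|}{\sqrt{(1-\delta)q}}.$$
Split the tensor difference as
$$u_i^{\otimes p}-u_i'^{\otimes p}=u_i^{\otimes3}\otimes\big(u_i^{\otimes(p-3)}-u_i'^{\otimes(p-3)}\big)+\big(u_i^{\otimes3}-u_i'^{\otimes3}\big)\otimes u_i'^{\otimes(p-3)}.$$

By their row sums, the Gram matrices of $(u_i^{\otimes3})_i$ and $(u_i'^{\otimes(p-3)})_i$ have operator norm at most $1+q^{-1/5}$. For any vectors $e_i$ and $v_i$,
$$\Big|\sum_ie_i\otimes v_i\Big|^2\le\|\operatorname{Gram}(e)\|_{\rm op}\sum_i|v_i|^2.$$
Apply this to both terms, and use (3) together with $(\sqrt{p-3}+\sqrt3)^2\le2p$. For every $w\in\mathbb R^q$ we obtain
$$\mathbb E\langle w,\Psi(x)-\Psi(x')\rangle^2\le s^2|w|^2|x-x'|^2,\qquad s^2=\frac{2p(1+q^{-1/5})}{(1-\delta)q}.$$

Now apply Theorem B.1 with $M=2q$ and $N=q$. Since $4(1+2^{1/3})^3<46.2$, its Lipschitz constant satisfies $2\Lambda^2\le47p$ for small $\delta$ and large $q$. Outside $A$, the expected squared error is at most $2q(1+\delta^{-2})\gamma_{2q}(A^c)=o(q)$. Thus, with the infimum taken over $\Lambda$-Lipschitz maps $\Phi:\mathbb R^{2q}\to\mathbb R^q$,
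$$\mathbb E\inf_\Phi\frac1q\int|\Psi-\Phi|^2\,d\gamma_{2q}\le19\delta^2+o(1). \tag{11}$$

**Part 3: Causality and time invariance.** For an input sequence $x$, write $x^{[l]}=(x_{l+1},\dots,x_{l+2q})$. Define
$$\tilde h(w_t)=\frac1q\sum_{i=1}^q\Phi_i\big(x^{[t-2q-i]}\big).$$
This rule is time-invariant and uses only $x_{t-3q+1},\dots,x_{t-1}$. Each input sample lies in $2q$ blocks, so Jensen's inequality gives
$$\sum_t|\tilde h(w_t)-\tilde h(w'_t)|^2\le\frac1q\sum_l\big|\Phi(x^{[l]})-\Phi(x'^{[l]})\big|^2\le2\Lambda^2\sum_t|x_t-x'_t|^2.$$

If $\Phi$ is replaced by $\Psi$, all $q$ summands coincide. Their common value, which we call $\xi(w_t)$, is $f_p$ evaluated at the normalized vector $(x_{t-2q},\dots,x_{t-q-1})$. The function $\xi$ is the image of $f_p$ under a linear isometry into $L^2(\gamma_m)$. A second use of Jensen's inequality gives
$$\|\tilde h-\xi\|^2\le\frac1q\int|\Psi-\Phi|^2\,d\gamma_{2q}.$$

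**Part 4: Conclusion.** Replace $\tilde h$ by its odd part. This preserves the gain bound. It does not increase the distance to $\xi$, because $p$ is odd. The new function vanishes at zero, has mean zero, and does not involve the current sample. Divide it by the larger of its norm and one.

By (6) and (11), and since $\delta$ is arbitrary,
$$\mathbb E\operatorname{dist}\big(\xi,\mathcal H_{\rm inc}(1,\sqrt{47p})\big)^2\to0.$$
Put $v=\min\{V,L^2/(47p)\}$, which exceeds $\lambda$. Lemmas III.1 and III.2 give
$$\liminf R(cD_p)\ge ve^{-2c}>\lambda$$
for small $c>0$. Finally, $D_p\sim(m/3)^p/p!$. ∎

*Remark.* The hard residuals can be added to any prescribed static part with $G(0)=0$ and $\operatorname{Lip}(G)\le1-L$. The resulting systems are incrementally passive for all inputs, and they all have static part exactly $G$.

## VI. Conclusion

For long memory and white Gaussian input, the worst-case cost of learning a residual is governed by the ratio of its squared sensitivity to the error tolerance. Formula (8) gives the full leading-order effect of variance. There is none until the variance is within a factor $1+1/k$ of the tolerance, and even then only the coefficient changes. Gains measured on a particular amplifier, such as those reported in [1], are consistent with this result, but they do not follow from variance reduction alone.

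Incremental energy conservation lowers the exponent for small tolerances, by at most a constant factor. We have not determined that factor, and we do not claim that $1/48$ or $0.999$ is optimal.

## Appendix A: Standard Tools

- **(T1) Sudakov–Fernique [11].** Let $Z,Z'$ be continuous centered Gaussian processes on a compact set. If $\mathbb E(Z_a-Z_b)^2\le\mathbb E(Z'_a-Z'_b)^2$ for all $a,b$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
- **(T2) Gaussian concentration [11].** If such a process has variances at most $\sigma^2$, then $\mathbb P(\sup Z>\mathbb E\sup Z+t)\le e^{-t^2/(2\sigma^2)}$.
- **(T3) Kirszbraun [12].** A Lipschitz map from a subset of $\mathbb R^M$ to $\mathbb R^N$ extends to $\mathbb R^M$ with the same constant.
- **(T4) Shannon [13].** Let $\xi$ be an isotropic Gaussian vector in dimension $D$ with total variance $\mu$. If $I(\xi;\hat\xi)\le n$, then $\mathbb E|\xi-\hat\xi|^2\ge\mu e^{-2n/D}$.
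- **(T5) Rogers [14].** For $D\ge9$ and $r>1$, a ball of radius $r$ in $\mathbb R^D$ is covered by $O(D^{5/2}r^D)$ unit balls. We also use the elementary bound $(3r)^D$.
- **(T6) Hypercontractivity [15].** A polynomial $P$ of degree $j$ in Gaussian variables satisfies $\|P\|_{L^r}\le(r-1)^{j/2}\|P\|$ for $r\ge2$.

## Appendix B: Lipschitz Approximation of Gaussian Fields

**Theorem B.1 (Lipschitz Approximation of Gaussian Fields).** Let $\delta\in(0,1/2]$, $N\ge1$ and $M\ge M_0(\delta)$. Let $\nu$ be a measure of mass at most one on a compact set $A\subset\mathbb R^M$. Let $\Psi:A\to\mathbb R^N$ be a continuous centered Gaussian field such that:

- **(A1)** every coordinate has variance at most one;
- **(A2)** $\mathbb E\langle w,\Psi(x)-\Psi(y)\rangle^2\le s^2|w|^2|x-y|^2$ for all $x,y\in A$ and $w\in\mathbb R^N$.

Put $\Gamma=(M^{1/3}+N^{1/3})^{3/2}$ and $\Lambda=(1+\delta)^2s\Gamma$. Then
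$$\mathbb E\inf_\Phi\int_A|\Psi-\Phi|^2\,d\nu\le19\delta^2N,$$
where $\Phi$ ranges over the $\Lambda$-Lipschitz maps $\mathbb R^M\to\mathbb R^N$ with $|\Phi|\le\sqrt N/\delta$.

*Proof of Theorem B.1.*

**Part 1: One ball.** This is the comparison behind Chevet's inequality. Fix $x\in A$ and $r>0$. For $y\in A$ with $|y-x|\le r$, and for $|w|\le1$, put
$$Z_{y,w}=\langle w,\Psi(y)-\Psi(x)\rangle.$$
By (A2), its increments have standard deviation at most $s|y-y'|+sr|w-w'|$.

Let $\vartheta=M^{1/3}/(M^{1/3}+N^{1/3})$, and let $g,g'$ be independent standard Gaussian vectors. The increments of $Z$ are dominated by those of
$$\frac{s\langle g,y-x\rangle}{\sqrt\vartheta}+\frac{sr\langle g',w\rangle}{\sqrt{1-\vartheta}}.$$
By (T1), $\mathbb E\sup Z\le sr\Gamma$. The variances of $Z$ are at most $s^2r^2$, and $\Gamma^2\ge M$. So (T2) gives, with probability at least $1-e^{-\delta^2M/2}$,
$$\sup_{y\in A,\ |y-x|\le r}|\Psi(y)-\Psi(x)|\le\frac{\Lambda r}{1+\delta}. \tag{12}$$

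**Part 2: Good points.** Put $r_i=(1+\delta)^i\delta\sqrt N/\Lambda$ for $0\le i\le i_*$, where $i_*$ is the least integer with $(1+\delta)^{i_*}\ge2/\delta^2$. Call $x$ *good* if $|\Psi(x)|\le\sqrt N/\delta$ and (12) holds at every $r_i$.

By (A1), $\mathbb E|\Psi(x)|^4\le3N^2$. Each fixed $x$ is therefore bad with probability at most
$$3\delta^4+(i_*+1)e^{-\delta^2M/2}\le4\delta^4,$$
once $M\ge M_0(\delta)$.

Any two good points at distance greater than $r_0$ satisfy $|\Psi(x)-\Psi(y)|\le\Lambda|x-y|$. For $r_{i-1}<|x-y|\le r_i$, this follows from (12). For $|x-y|>r_{i_*}$, it follows from the bound on $|\Psi|$.

**Part 3: Extension.** Choose a maximal set of good points with mutual distances greater than $r_0$. Extend $\Psi$ from this finite set by (T3), and project the values onto the ball of radius $\sqrt N/\delta$. Call the result $\Phi$. If no point is good, take $\Phi=0$.

Every good point lies within $r_0$ of a chosen point, so its error is at most $2\Lambda r_0=2\delta\sqrt N$. At a fixed $x$, the bad event contributes at most
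$$\mathbb E\big[(|\Psi(x)|+\sqrt N/\delta)^2;\ x\text{ bad}\big]\le2\sqrt{3N^2\cdot4\delta^4}+8\delta^2N\le15\delta^2N.$$
Integration over $\nu$ completes the proof. ∎

## Appendix C: A Dimension-Free Rigidity Inequality

Part 1 below uses the index symmetry behind Liouville's theorem that a smooth map with orthogonal Jacobian is affine. Quantitative rigidity in a fixed dimension is due to Friesecke, James and Müller [16]. Here the constant must be independent of the dimension. Passing from this inequality to all orders by random restriction, as in Theorem V.1, is a standard device in the analysis of Boolean functions [15].

**Theorem C.1 (Rigidity of Nonexpansive Maps).** Let $F:\mathbb R^N\to\mathbb R^N$ be 1-Lipschitz, and let $z$ be standard Gaussian. Put $J=\nabla F(z)$, $J_0=\mathbb EJ$ and $J_i=\mathbb E[z_iJ]$. Then
$$\boxed{|J_0|^2+\frac{19}{18}\sum_{i=1}^N|J_i|^2\le N.}$$

*Proof of Theorem C.1.* Sums over $i$ run from $1$ to $N$. Define
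$$Q=J_0+\sum_iz_iJ_i,\qquad B=Q^\top Q-\mathbb EQ^\top Q,$$
$$\kappa=\sum_i|J_i|^2,\qquad e=N-|J_0|^2-\kappa.$$
We must show that $\kappa\le18e$. Since $J$ is almost surely a contraction, Bessel's inequality gives
$$J_0^\top J_0+\sum_iJ_i^\top J_i\preceq I,\qquad \mathbb EQQ^\top=J_0J_0^\top+\sum_iJ_iJ_i^\top\preceq I. \tag{13}$$

**Part 1: Lower bound on $\|B\|$.** Gaussian integration by parts gives
$$(J_i)_{aj}=\mathbb E[(z_iz_j-\delta_{ij})F_a(z)].$$
Hence $T_{lij}=(Q^\top J_i)_{lj}$ is symmetric in $i$ and $j$. Also $\partial_iB_{lj}=T_{lij}+T_{jil}$.

Put $\chi=\sum_{l,i,j}T_{lij}T_{jil}$. Then
$$|\nabla B|^2=2|T|^2+2\chi,\qquad 0\le\sum_{l,i,j}(T_{lij}+T_{ijl}+T_{jli})^2=3|T|^2+6\chi.$$
It follows that $|\nabla B|^2\ge|T|^2$.

Let $S=\sum_iJ_iJ_i^\top$. By (13), $0\preceq S\preceq I$, and $I-\mathbb EQQ^\top$ is positive semidefinite with trace $e$. Therefore
$$\mathbb E|T|^2=\operatorname{tr}(S\,\mathbb EQQ^\top)\ge\kappa-e.$$
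Since $B$ has degree at most two, $\mathbb E|\nabla B|^2\le2\|B\|^2$. We conclude that
$$\kappa-e\le2\|B\|^2. \tag{14}$$

**Part 2: Upper bound on $\|B\|$.** Put $e_1=\|J-Q\|^2$ and $e_2=\mathbb E\operatorname{tr}(I-J^\top J)$, so that $e_1+e_2=e$. Since $\mathbb EB=0$,
$$\|B\|^2=\mathbb E\langle Q-J,QB\rangle+\mathbb E\langle(Q-J)^\top J,B\rangle-\mathbb E\langle I-J^\top J,B\rangle. \tag{15}$$
The second term is at most $\sqrt{e_1}\|B\|$. The third is at most $\sqrt{e_2}\|B\|$ in absolute value, because $0\preceq I-J^\top J\preceq I$.

For the first term, let $\Pi_j$ be the projection onto chaos $j$, and put $B_j=\Pi_jB$. The matrix $Q-J$ is orthogonal to chaoses $0$ and $1$, so only $\Pi_2(QB)$ and $\Pi_3(QB)$ contribute.

For matrices $V_i$ in chaos $j$,
$$\Big\|\Pi_{j+1}\sum_iz_iV_i\Big\|^2\le(j+1)\sum_i\|V_i\|^2.$$
Indeed, this map is the adjoint of the gradient on chaos $j+1$, which has norm $\sqrt{j+1}$. Consequently,
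$$\|\Pi_3(QB)\|^2\le3\sum_i\|J_iB_2\|^2,$$
$$\|\Pi_2(QB)\|^2\le\Big(\|J_0B_2\|+\Big(2\sum_i\|J_iB_1\|^2\Big)^{1/2}\Big)^2\le3\|J_0B_2\|^2+3\sum_i\|J_iB_1\|^2.$$
By (13), the sum of these two bounds is at most $3\|B\|^2$.

Substituting into (15) gives
$$\|B\|\le(1+\sqrt3)\sqrt{e_1}+\sqrt{e_2},$$
and so $\|B\|^2\le(5+2\sqrt3)e\le8.5e$. Together with (14), this yields $\kappa\le18e$. ∎
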